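# Master Equation and Homodyne Filter for a Single Photon Input from Two Linear Itô Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the master equation and homodyne filter obtained by Gough, James and Nurdin for a system driven by a continuous-mode single photon. As in their work, the parameters $(S,L,H)$ are bounded, there is one field channel, the initial state is a pure product state, and detection is perfect. The pulse shape is any normalized square integrable function. On Wiener space, the joint state of system and field is determined by two random system vectors that obey linear Itô equations. The classical product rule for these vectors yields the master equation on averaging and the filter on normalizing. No ancilla and no earlier filtering theorem is needed. As an example, the filter is solved for a two-level atom that starts in its ground state.

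## I. Introduction

A travelling photon that scatters from an atom or a cavity carries away information about it. Quantum filtering turns a continuous measurement of the scattered field into a running estimate of the system [1], [2]. For vacuum input, the estimate obeys one stochastic differential equation. Gough, James and Nurdin [3] showed that for a single photon input it obeys a finite coupled system. The corresponding master equation goes back to Gheri *et al.* [4].

Most derivations of the single photon filter enlarge the system. In [3], [5], [6], a source atom is cascaded with the system, the vacuum filter is applied to the cascade, and the result is transferred to the original problem. In [7], [8], a static ancilla is entangled with the field, a filter is derived for the enlarged system, and the desired filter is recovered as a quotient. Two other derivations proceed by small time steps. Baragiola and Combes [9] calculate with infinitesimal Kraus operators. Dąbrowska, Sarbicki and Chruściński [10] expand a discrete collision model, with $S=I$, in the step size.

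Our aim is a complete proof that needs neither an enlargement nor a passage from discrete to continuous time. It combines two existing ideas.

The first, from the closest earlier work [10], is to describe the conditional state by two unnormalized vectors. Our formulas (6) and (10) are continuous-time counterparts of equations (13) and (35) there. The underlying division of the photon into past and future parts already appears in [3].

The second is to diagonalize the measured quadrature on Wiener space, so that the Schrödinger equation becomes a classical linear equation. This is a form of the reference probability method [1], [2], and is presented for coherent inputs by Barchielli and Gregoratti [11]. An operator version of that method is applied to the enlarged system in [7]. The general relation between quantum stochastic integrals and classical Itô equations is due to Attal and Meyer [12]; we prove the case we need.

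What we add is that the two vectors can be defined directly from the continuous-time unitary, and that their Itô equations then give the whole result of [3].

Section II sets up the problem, and Section III obtains the two linear equations. The master equation follows in Section IV and the filter in Section V. Section VI contains the example, and Section VII compares the proof with earlier ones. The textbook probability that we quote is stated in the Appendix.

*Notation:* A star denotes an adjoint or a complex conjugate. Inner products are linear in the second argument. The indices $j,k$ take the values $0,1$ and also serve as numerical factors. Differential equations are understood in integrated form.

## II. Problem Formulation

The system has a separable Hilbert space $\mathfrak H_S$, of finite or infinite dimension, and starts in a unit vector $\eta$. The field has the symmetric Fock space $\mathfrak F$ over $L^2=L^2([0,\infty);\mathbb C)$, with exponential vectors $e(f)=\bigoplus_n f^{\otimes n}/\sqrt{n!}$ and vacuum $\phi_0=e(0)$. Fix a unit vector $\xi\in L^2$, and let $\phi_1=B^*(\xi)\phi_0$ be the single photon state. Put

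$$
\mathbb E_{jk}[\,\cdot\,]=\langle\eta\otimes\phi_j,\ \cdot\ \eta\otimes\phi_k\rangle,
\qquad
w(t)=\int_t^\infty|\xi(s)|^2ds .
$$

Let $S,L,H$ be bounded system operators, with $S$ unitary and $H$ self-adjoint. Write

$$
A=-\tfrac12L^*L-iH,\qquad \mathcal G(X)=A^*X+XA+L^*XL,
$$

so that $\mathcal G$ is the Lindblad generator. The joint evolution solves

$$
dU(t)=\{(S-I)\,d\Lambda(t)+L\,dB^*(t)-L^*S\,dB(t)+A\,dt\}U(t),\qquad U(0)=I. \tag{1}
$$

We take from Hudson and Parthasarathy [13], [14] the basic properties of this model. The solution is unitary and strongly continuous. It is adapted, meaning that $U(t)$ acts trivially on the future factor of $\mathfrak F=\mathfrak F_{t]}\otimes\mathfrak F_{(t}$. In terms of matrix elements, (1) says that for $u\in\mathfrak H_S$ and $f,g\in L^2$,

$$
\begin{aligned}
&\frac{d}{dt}\langle u\otimes e(f),\,U(t)\,\eta\otimes e(g)\rangle\\
&\quad=\bigl\langle u\otimes e(f),\,\{f^*(t)g(t)(S-I)+f^*(t)L-g(t)L^*S+A\}\,U(t)\,\eta\otimes e(g)\bigr\rangle .
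\end{aligned}\tag{2}
$$

(The integrated identity is often stated for locally bounded $f,g$. It extends to $L^2$ by continuity.)

Let $Z(t)=B(t)+B^*(t)$. The homodyne record is $Y(t)=U^*(t)Z(t)U(t)$, and a bounded system operator $X$ evolves as $X(t)=U^*(t)XU(t)$. The filtering problem is well posed because of the standard non-demolition identity [2], [11]

$$
Y(s)=U^*(t)Z(s)U(t),\qquad s\le t. \tag{3}
$$

It shows that the $Y(s)$, $s\le t$, generate a commutative von Neumann algebra $\mathscr Y_t$ that commutes with $X(t)$. We seek the conditional expectation $\hat X(t)=\mathbb E_{11}[X(t)\,|\,\mathscr Y_t]$, that is, an element of $\mathscr Y_t$ satisfying

$$
\mathbb E_{11}[\hat X(t)K]=\mathbb E_{11}[X(t)K]\qquad\text{for all }K\in\mathscr Y_t. \tag{4}
$$

## III. Single Photon Wavefunctions

Identify $\mathfrak F$ with $L^2(\mathbb Q)$, where $\mathbb Q$ is Wiener measure (see the Appendix). Then $Z$ is multiplication by the coordinate process, whose filtration we call $\mathcal F_t$. The two field states become $\phi_0=1$ and $\phi_1=\int_0^\infty\xi\,dZ$. Joint states of system and field become random vectors in $\mathfrak H_S$.

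Define

$$
\psi^0_t=U(t)(\eta\otimes1),\qquad
\psi^1_t=U(t)\Bigl(\eta\otimes\int_0^t\xi\,dZ\Bigr). \tag{5}
$$

These random vectors are mean square continuous in $t$, and $\mathbb E_{\mathbb Q}\|\psi^k_t\|^2\le1$. Since $U$ is adapted, they are $\mathcal F_t$-measurable, and

$$
U(t)\,\eta\otimes\phi_0=\psi^0_t,\qquad
\Psi_t:=U(t)\,\eta\otimes\phi_1=\psi^1_t+\psi^0_t\int_t^\infty\xi\,dZ. \tag{6}
$$

We claim that, with $\beta^k_t=k\,\xi(t)S\psi^0_t$,

$$
d\psi^k_t=(A\psi^k_t-L^*\beta^k_t)\,dt+(L\psi^k_t+\beta^k_t)\,dZ(t),
\qquad \psi^0_0=\eta,\quad\psi^1_0=0. \tag{7}
$$

To prove this, fix a real $f\in L^2$ and write $\tilde x=\mathbb E_{\mathbb Q}[e(f)x]\in\mathfrak H_S$ for a square integrable random vector $x$. Take $g=\epsilon\xi$ in (2). Since $e(\epsilon\xi)=\phi_0+\epsilon\phi_1+O(\epsilon^2)$ in norm, the terms of order $1$ and $\epsilon$ give

$$
\frac{d\tilde\psi^0}{dt}=(A+fL)\tilde\psi^0,\qquad
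\frac{d\tilde\Psi}{dt}=(A+fL)\tilde\Psi+\xi\,(fS-f-L^*S)\tilde\psi^0. \tag{8}
$$

The vector $e(f)$ is a product of independent past and future factors, so (6) gives $\tilde\psi^1_t=\tilde\Psi_t-\tilde\psi^0_t\int_t^\infty f\xi\,ds$. On differentiating, the lower limit of the integral cancels the term $-f\xi\tilde\psi^0$ in (8). Hence, for both values of $k$,

$$
\frac{d\tilde\psi^k}{dt}=(A\tilde\psi^k-L^*\tilde\beta^k)+f\,(L\tilde\psi^k+\tilde\beta^k). \tag{9}
$$

On the other hand, $e(f)=1+\int_0^\infty f(s)\,\mathbb E_{\mathbb Q}[e(f)|\mathcal F_s]\,dZ(s)$. For adapted square integrable $h$, the Itô isometry therefore gives

$$
\mathbb E_{\mathbb Q}\Bigl[e(f)\int_0^th\,dZ\Bigr]=\int_0^tf(s)\tilde h_s\,ds .
$$

Thus (9) says that the two sides of the integrated equation (7) have the same pairing with $e(f)$. The vectors $e(f)$ with $f$ real span a dense subspace, so (7) holds.

From now on we use the continuous versions of $\psi^0,\psi^1$ supplied by (7).

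## IV. Master Equation

Define the continuous adapted processes

$$
\sigma^{jk}_t(X)=\langle\psi^j_t,X\psi^k_t\rangle+jk\,w(t)\,\langle\psi^0_t,X\psi^0_t\rangle . \tag{10}
$$

By (3), the elements of $\mathscr Y_t$ are the operators $F(Y)=U^*(t)FU(t)$, where $F$ is a bounded $\mathcal F_t$-measurable function of the path. In particular, $X(t)F(Y)=U^*(t)(X\otimes F)U(t)$. The integral $\int_t^\infty\xi\,dZ$ is independent of $\mathcal F_t$, has mean zero, and has mean square modulus $w(t)$. Substituting (6) therefore gives

$$
\mathbb E_{jk}[X(t)F(Y)]=\mathbb E_{\mathbb Q}[\sigma^{jk}_t(X)\,F]. \tag{11}
$$

Next, the classical product rule applied to (7) gives

$$
\begin{aligned}
d\langle\psi^j,X\psi^k\rangle
={}&\bigl\{\langle\psi^j,\mathcal G(X)\psi^k\rangle+\langle\beta^j,[X,L]\psi^k\rangle
+\langle\psi^j,[L^*,X]\beta^k\rangle+\langle\beta^j,X\beta^k\rangle\bigr\}dt\\
&+\bigl\{\langle\psi^j,(XL+L^*X)\psi^k\rangle+\langle\beta^j,X\psi^k\rangle+\langle\psi^j,X\beta^k\rangle\bigr\}dZ .
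\end{aligned}
$$

Insert $\beta^k=k\xi S\psi^0$. When $j=k=1$, also add $d(w\sigma^{00}(X))=w\,d\sigma^{00}(X)-|\xi|^2\sigma^{00}(X)\,dt$. The result is the closed linear system

$$
d\sigma^{jk}_t(X)=a^{jk}_t(\sigma_t,X)\,dt+b^{jk}_t(\sigma_t,X)\,dZ(t), \tag{12}
$$

where, for an array $\nu=(\nu^{jk})$ of linear functionals,

$$
\begin{aligned}
a^{jk}_t(\nu,X)={}&\nu^{jk}(\mathcal G(X))+j\,\xi^*(t)\,\nu^{0k}(S^*[X,L])+k\,\xi(t)\,\nu^{j0}([L^*,X]S)\\
&+jk\,|\xi(t)|^2\,\nu^{00}(S^*XS-X),\\
b^{jk}_t(\nu,X)={}&\nu^{jk}(XL+L^*X)+j\,\xi^*(t)\,\nu^{0k}(S^*X)+k\,\xi(t)\,\nu^{j0}(XS).
\end{aligned}\tag{13}
$$

The stochastic integral in (12) is a true martingale. Indeed, on $[0,T]$ the other terms of (12) bound it by a constant times $\sup_{t\le T}(\|\psi^0_t\|^2+\|\psi^1_t\|^2)$, which is integrable by (7) and Doob's inequality.

Put $\mu^{jk}_t(X)=\mathbb E_{jk}[X(t)]$. By (11) with $F=1$, this is the mean of $\sigma^{jk}_t(X)$. Averaging (12) now gives the single photon master equation of [3]:

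$$
\dot\mu^{jk}_t(X)=a^{jk}_t(\mu_t,X),\qquad
\mu^{jk}_0(X)=\delta_{jk}\langle\eta,X\eta\rangle . \tag{14}
$$

Its Schrödinger form is the dual equation for the operators $\rho^{jk}(t)$ defined by $\operatorname{tr}[\rho^{jk}(t)^*X]=\mu^{jk}_t(X)$.

## V. Single Photon Filter

It remains to normalize. Let

$$
p_t=\sigma^{11}_t(I)=\|\psi^1_t\|^2+w(t)\|\psi^0_t\|^2,\qquad
\pi^{jk}_t(X)=\frac{\sigma^{jk}_t(X)}{p_t}, \tag{15}
$$

with $\pi^{jk}_t=0$ where $p_t=0$. By (10), $|\sigma^{11}_t(X)|\le\|X\|p_t$. Thus $\pi^{11}_t(X)$ is bounded, and $\sigma^{11}_t(X)=p_t\pi^{11}_t(X)$ everywhere. Applying (11) first to the pair $(X,F)$ and then to the pair $(I,\pi^{11}_t(X)F)$, we get

$$
\mathbb E_{11}[X(t)F(Y)]
=\mathbb E_{\mathbb Q}[p_t\,\pi^{11}_t(X)F]
=\mathbb E_{11}\bigl[\pi^{11}_t(X)(Y)\,F(Y)\bigr].
$$

This is (4). So $\pi^{11}_t(X)$, evaluated on the record, is the required conditional expectation.

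Now fix a finite horizon $T$. By (11) with $X=I$, the law of the record on $[0,T]$ in the single photon state is $\mathbb P=p_T\mathbb Q$. Since $a^{11}_t(\sigma_t,I)=0$, the process $p$ is a continuous $\mathbb Q$-martingale. If $\tau$ is its first zero, optional stopping gives

$$
\mathbb P(\tau\le T)=\mathbb E_{\mathbb Q}[p_T1_{\tau\le T}]=\mathbb E_{\mathbb Q}[p_\tau1_{\tau\le T}]=0 .
$$

We may therefore divide by $p$ on all of $[0,T]$, almost surely under $\mathbb P$. Under this measure the coordinate process is the record, and we write it as $Y$.

Set $\mathcal K_t=b^{11}_t(\pi_t,I)$. Then (12) gives $dp_t=p_t\mathcal K_t\,dY(t)$. By Girsanov's theorem,

$$
W(t)=Y(t)-\int_0^t\mathcal K_s\,ds \tag{16}
$$

is a Wiener process under $\mathbb P$. Itô's formula gives $d(1/p_t)=-(\mathcal K_t/p_t)\,dW(t)$. Since $a$ and $b$ are linear in $\nu$, the product rule and (12) yield

$$
\begin{aligned}
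d\pi^{jk}_t(X)
&=a^{jk}_t(\pi_t,X)\,dt+b^{jk}_t(\pi_t,X)\,dY-\pi^{jk}_t(X)\mathcal K_t\,dW-b^{jk}_t(\pi_t,X)\mathcal K_t\,dt\\
&=a^{jk}_t(\pi_t,X)\,dt+\bigl\{b^{jk}_t(\pi_t,X)-\pi^{jk}_t(X)\mathcal K_t\bigr\}dW .
\end{aligned}
$$

The horizon $T$ was arbitrary. Writing out (13), and reading the symmetry and initial values from (10), we have proved the main result of [3].

**Theorem.** *Let $S$ be unitary, $L$ bounded, and $H$ bounded and self-adjoint. Let $\eta\in\mathfrak H_S$ and $\xi\in L^2$ be unit vectors. For every bounded system operator $X$ and every $t\ge0$,*

$$
\mathbb E_{11}[X(t)\,|\,\mathscr Y_t]=\pi^{11}_t(X).
$$

*Almost surely in the single photon state, the functionals (15) of the record satisfy*

$$
\begin{aligned}
d\pi^{11}_t(X)={}&\bigl\{\pi^{11}_t(\mathcal G(X))+\pi^{01}_t(S^*[X,L])\xi^*(t)+\pi^{10}_t([L^*,X]S)\xi(t)\\
&\qquad+\pi^{00}_t(S^*XS-X)|\xi(t)|^2\bigr\}dt\\
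&+\bigl\{\pi^{11}_t(XL+L^*X)+\pi^{01}_t(S^*X)\xi^*(t)+\pi^{10}_t(XS)\xi(t)-\pi^{11}_t(X)\mathcal K_t\bigr\}dW(t),\\[4pt]
d\pi^{10}_t(X)={}&\bigl\{\pi^{10}_t(\mathcal G(X))+\pi^{00}_t(S^*[X,L])\xi^*(t)\bigr\}dt\\
&+\bigl\{\pi^{10}_t(XL+L^*X)+\pi^{00}_t(S^*X)\xi^*(t)-\pi^{10}_t(X)\mathcal K_t\bigr\}dW(t),\\[4pt]
d\pi^{00}_t(X)={}&\pi^{00}_t(\mathcal G(X))\,dt+\bigl\{\pi^{00}_t(XL+L^*X)-\pi^{00}_t(X)\mathcal K_t\bigr\}dW(t),
\end{aligned}\tag{17}
$$

*with $\pi^{01}_t(X)=\pi^{10}_t(X^*)^*$ and $\pi^{jk}_0(X)=\delta_{jk}\langle\eta,X\eta\rangle$. Here*

$$
\mathcal K_t=\pi^{11}_t(L+L^*)+\pi^{10}_t(S)\xi(t)+\pi^{01}_t(S^*)\xi^*(t), \tag{18}
$$

*and the innovations process (16) is a Wiener process in the single photon state, relative to the filtration of the record.*

*Remark.* The formula for $\mathcal K_t$ printed in [3] has the superscripts $10$ and $01$ interchanged. This is a misprint: putting $X=I$ in the first filter equation of [3] forces (18). The form (18) also appears in [7, eq. (70)].

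## VI. Example

Consider a two-level atom with ground state $e_0$ and excited state $e_1$. As in [3], take

$$
S=I,\qquad L=\sqrt\kappa\,|e_0\rangle\langle e_1|,\qquad
H=\omega\bigl(|e_1\rangle\langle e_1|-|e_0\rangle\langle e_0|\bigr),
$$

with $\kappa>0$ and $\omega$ real. Suppose that $\eta=e_0$. Then (7) can be integrated one component at a time. We find $\psi^0_t=e^{i\omega t}e_0$ and $\psi^1_t=e^{i\omega t}(c_1(t)e_1+c_0(t)e_0)$, where

$$
c_1(t)=-\sqrt\kappa\int_0^te^{-(\kappa/2+2i\omega)(t-s)}\xi(s)\,ds,\qquad
c_0(t)=\int_0^t\bigl(\xi(s)+\sqrt\kappa\,c_1(s)\bigr)dY(s).
$$

By (15), the conditional probability that the atom is excited is

$$
\pi^{11}_t\bigl(|e_1\rangle\langle e_1|\bigr)=\frac{|c_1(t)|^2}{|c_1(t)|^2+|c_0(t)|^2+w(t)} .
$$

For this initial state, the record enters the filter only through the linear statistic $c_0(t)$.

## VII. Discussion and Conclusion

The quantum dynamics (1) was used in one calculation, the expansion (8). The rest of the proof is classical Itô calculus. In particular, it does without the following steps of the embedding proofs.

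- **Enlarging the system.** There is no ancilla to find, no series product, and no argument transferring conditional expectations back to the original problem. Identity (11) concerns the original problem from the outset.
- **Deriving an auxiliary filter.** We do not invoke the vacuum filter, postulate the form of $d\pi_t$, or calculate with the quantum Itô table.
- **Treating the master equation and the innovations separately.** Both come from (12), the first by averaging and the second by Girsanov's theorem.

Compared with [9], [10], no expansion in a time step has to be justified. Also, the source atom of [3] has coupling $\xi(t)/\sqrt{w(t)}$, which is singular at the end of a pulse of finite duration. We never divide by $w(t)$, so such pulses need no separate treatment.

## Appendix

Besides Itô's formula, the Itô isometry, optional stopping and Doob's inequality (see [15], and [16] for Hilbert space valued processes), we use two standard results.

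*Wiener–Itô–Segal isomorphism* ([14, Chapter II], [11, Section III]). Let $\mathbb Q$ be Wiener measure on $C[0,\infty)$, with coordinate process $Z$ and augmented filtration $\mathcal F_t$. The map

$$
e(f)\longmapsto\exp\Bigl(\int_0^\infty f\,dZ-\tfrac12\int_0^\infty f^2ds\Bigr)
$$

extends to a unitary from $\mathfrak F$ onto $L^2(\mathbb Q)$, and the vectors $e(f)$ with $f$ real have dense linear span. The unitary sends $B^*(\xi)e(0)$ to $\int_0^\infty\xi\,dZ$ and carries $B(t)+B^*(t)$ to multiplication by $Z(t)$. It identifies $\mathfrak F_{t]}$ and $\mathfrak F_{(t}$ with the square integrable functions of the increments before and after $t$. Their tensor product becomes the pointwise product.

*Girsanov's theorem* ([15, Chapter VIII, Section 1], with Lévy's characterization). Suppose that $\mathbb P$ is a probability measure absolutely continuous with respect to $\mathbb Q$ on $\mathcal F_T$, with continuous density martingale $p$. Then $Z(t)-\int_0^tp_s^{-1}\,d[Z,p]_s$ is an $\mathcal F_t$-Wiener process on $[0,T]$ under $\mathbb P$, where $[Z,p]$ is the quadratic covariation. Stochastic integrals formed under $\mathbb Q$ are also versions of the same integrals under $\mathbb P$. Equivalence of the two measures is not required.

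## References

Equation numbers quoted from [7] and [10] refer to the arXiv versions.

[1] V. P. Belavkin, "Quantum stochastic calculus and quantum nonlinear filtering," *J. Multivariate Anal.* 42, 171–201, 1992.

[2] L. Bouten, R. van Handel and M. R. James, "An introduction to quantum filtering," *SIAM J. Control Optim.* 46, 2199–2241, 2007.

[3] J. E. Gough, M. R. James and H. I. Nurdin, "Quantum master equation and filter for systems driven by fields in a single photon state," arXiv:1107.2973, 2011.

[4] K. M. Gheri, K. Ellinger, T. Pellizzari and P. Zoller, "Photon-wavepackets as flying quantum bits," *Fortschr. Phys.* 46, 401–415, 1998.

[5] J. E. Gough, M. R. James, H. I. Nurdin and J. Combes, "Quantum filtering for systems driven by fields in single-photon states or superposition of coherent states," *Phys. Rev. A* 86, 043819, 2012. arXiv:1107.2976.

[6] J. E. Gough, M. R. James and H. I. Nurdin, "Quantum trajectories for a class of continuous matrix product input states," *New J. Phys.* 16, 075008, 2014. arXiv:1404.5699.

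[7] J. E. Gough, M. R. James and H. I. Nurdin, "Quantum filtering for systems driven by fields in single photon states and superposition of coherent states using non-Markovian embeddings," *Quantum Inf. Process.* 12, 1469–1499, 2013. arXiv:1107.2974.

[8] H. Song, G. Zhang and Z. Xi, "Continuous-mode multiphoton filtering," *SIAM J. Control Optim.* 54, 1602–1632, 2016.

[9] B. Q. Baragiola and J. Combes, "Quantum trajectories for propagating Fock states," *Phys. Rev. A* 96, 023819, 2017. arXiv:1704.00101.

[10] A. Dąbrowska, G. Sarbicki and D. Chruściński, "Quantum trajectories for a system interacting with environment in a single-photon state: counting and diffusive processes," *Phys. Rev. A* 96, 053819, 2017. arXiv:1706.07967.

[11] A. Barchielli and M. Gregoratti, "Quantum continuous measurements: the stochastic Schrödinger equations and the spectrum of the output," *Quantum Meas. Quantum Metrol.* 1, 34–56, 2013. arXiv:1301.3626.

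[12] S. Attal and P.-A. Meyer, "Interprétation probabiliste et extension des intégrales stochastiques non commutatives," *Séminaire de Probabilités XXVII*, Lecture Notes in Math. 1557, Springer, 1993.

[13] R. L. Hudson and K. R. Parthasarathy, "Quantum Ito's formula and stochastic evolutions," *Commun. Math. Phys.* 93, 301–323, 1984.

[14] K. R. Parthasarathy, *An Introduction to Quantum Stochastic Calculus*, Birkhäuser, 1992.

[15] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[16] G. Da Prato and J. Zabczyk, *Stochastic Equations in Infinite Dimensions*, Cambridge University Press, 1992.
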